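\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Isomonodromy and Controllability of Time-Varying\\ Linear Ensemble Systems over\\ Multi-dimensional Parameterization Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

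\begin{abstract}
Real-analytic, time-invariant linear ensembles with two or more parameters are known to be uncontrollable. We determine what becomes of this obstruction when the coefficients are polynomials in time and the leading coefficient of the drift has simple eigenvalues. For this class we give a necessary and sufficient algebraic condition for controllability over small balls around generic parameter values. The condition limits only the number of \emph{isomonodromic} parameters. It follows that, within the class, the largest dimension of a controllable ball is exactly $1+(n-1)(rn-1)$ for $n$ states and a drift of degree $r\ge1$. We also prove a global criterion for real ensembles with irreducible members and a constant leading coefficient. For every $d$, it yields an explicit single-input oscillator that is uniformly controllable over every compact subset of $\R^{d-1}\times(0,1)$.
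\end{abstract}

\section{Introduction and Main Result}

An ensemble is a family of control systems, indexed by a parameter, all of which receive the same input. The parameter usually lists the uncertain constants of a plant, and a plant seldom has only one. For ensembles of bilinear and control-affine systems, Lie brackets make it possible to compensate several parameters at once~\cite{LK,ABS}. The positive theory of linear ensembles, in contrast, is largely a theory of one parameter. This paper asks how many parameters a linear ensemble can carry, and which ones.

\subsection{The barrier for time-invariant systems}

Consider $\dot x=A(\sigma)x+B(\sigma)u$. When $\sigma$ ranges over an interval, many such ensembles are uniformly controllable, and there are good sufficient conditions~\cite{SH,DS}. Chen~\cite{Chen} proved that this stops in dimension two: if $A$ and $B$ are real-analytic on a ball in $\R^d$ with $d\ge2$, the ensemble is not $\mathrm L^p$-controllable for any $p\ge2$, whatever the numbers of states and inputs. His proof passes to a scalar system along a branch of eigenvalues and then constructs a function orthogonal to its controllable subspace.

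\subsection{Problem for time-varying systems}

One may ask whether the barrier comes from linearity or from time invariance. With unrestricted dependence on time the question is empty, since any dense sequence of profiles can be stored in $B(t,\sigma)$. We therefore take coefficients that are polynomials in $t$. An ensemble is then given by finitely many functions of $\sigma$, as it is in the time-invariant case.

Time dependence alone does not help. The profiles reachable by
\[
\dot x=(\sigma_1+\sigma_2t)x+u
\]
are, up to a fixed factor, superpositions of the functions $\exp(-\sigma_1t-\sigma_2t^2/2)$. All of these solve $(\partial_{\sigma_1}^2+2\partial_{\sigma_2})f=0$, so the ensemble is not controllable over any disk. Nevertheless, we will show that the oscillator
\begin{equation}\label{eq:osc}
\ddot y+t^d\,\dot y+\big(\sigma_1+\sigma_2t+\cdots+\sigma_dt^{d-1}\big)y=u
\end{equation}
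is uniformly controllable over $d$-dimensional sets, for every $d$. The difference lies at $t=\infty$ in the complex plane. The parameters of~\eqref{eq:osc} change the Stokes matrices of the equation, whereas a scalar or time-invariant equation has no Stokes phenomenon. Deformations that preserve the Stokes matrices are called \emph{isomonodromic}~\cite{JMU}. We show that Chen's bound is a bound on the number of isomonodromic parameters.

The closest general result for time-varying ensembles is Li's criterion~\cite{Li}, which is expressed through the singular system of the input-to-state operator. We know of no earlier criterion in terms of the coefficients that covers several parameters. A link between isomonodromy and differential relations in the parameters is known from parameterized differential Galois theory~\cite{CS}, and Dreyfus~\cite{Dreyfus} extended Ramis's density theorem to that setting. Those results motivate our approach. They do not address approximation in function spaces, and we do not use them.

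\subsection{Main results}

Let $\F$ be $\R$ or $\C$. We study
\begin{equation}\label{eq:model}
\dot x(t,\sigma)=A(t,\sigma)x(t,\sigma)+B(t,\sigma)u(t),\qquad
A=\sum_{k=0}^rA_k(\sigma)t^k,\quad B=\sum_{k=0}^bB_k(\sigma)t^k,
\end{equation}
where $x\in\F^n$, $u\in\F^m$, $\sigma\in\R^d$, and the $A_k$ and $B_k$ are continuous. For a compact set $\Sigma$, let $\mathrm X^p_\F$ be $\mathrm L^p(\Sigma,\F^n)$ if $1\le p<\infty$, and $\mathrm C^0(\Sigma,\F^n)$ if $p=\infty$.

\begin{definition}
Fix $T>0$. System~\eqref{eq:model} is {\bf $\mathrm L^p$-controllable over $\Sigma$} if, from every initial profile in $\mathrm X^p_\F$, the profiles $x(T,\cdot)$ produced by integrable inputs are dense in $\mathrm X^p_\F$. For $p=\infty$ we say {\bf uniformly controllable}.
\end{definition}

The property does not depend on $T$ (Lemma~\ref{lem:span}).

\begin{definition}
System~\eqref{eq:model} is {\bf regular} on a connected open set $U\subseteq\R^d$ if the $A_k$ and $B_k$ are real-analytic on $U$ and $A_r(\sigma)$ has $n$ distinct eigenvalues for some $\sigma\in U$.
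\end{definition}

The eigenvalues are then distinct on an open dense set. Near each point of that set, we choose a real-analytic basis of $\C^n$ in which $A_r$ is diagonal. The next definition supplies the substitute for eigenmodes.

\begin{definition}\label{def:quot}
A nonempty set $J\subseteq\{1,\dots,n\}$ is a {\bf quotient} at $\sigma$ if there are rational matrices $Q(t)$ and $A_J(t)$, of sizes $|J|\times n$ and $|J|\times|J|$, such that
\begin{equation}\label{eq:quot}
\dot Q+QA=A_JQ,
\end{equation}
where the columns of $Q$ indexed by $J$ form the identity and the other columns vanish at $t=\infty$. We put $B_J:=QB$. A quotient is {\bf minimal} if it contains no other. We call $A(\cdot,\sigma)$ {\bf irreducible} if $\{1,\dots,n\}$ is the only quotient.
\end{definition}

The matrix $Q$ is unique (Lemma~\ref{lem:quot}), and $Qx$ obeys the system $(A_J,B_J)$. For $v\in\C^d$, write $\partial_v:=\sum_iv_i\,\partial/\partial\sigma_i$.

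\begin{definition}
Suppose that $J$ is a quotient at all points near $\sigma_0$, with $A_J$ analytic in $\sigma$. A vector $v\in\C^d$ is an {\bf isomonodromic direction} of $J$ at $\sigma_0$ if the zero-curvature equation
\begin{equation}\label{eq:zc}
\partial_vA_J=\dot\Omega+[\Omega,A_J]\qquad\text{at }\sigma=\sigma_0
\end{equation}
has a rational solution $\Omega(t)$. The direction is {\bf trivial} if there is such a solution that is bounded at $t=\infty$.
\end{definition}

Finally, differentiating~\eqref{eq:model} in $\sigma$ at a given point yields a finite-dimensional linear system for $(\partial_\sigma^\alpha x)_{|\alpha|\le N}$. We call it the \emph{sensitivity system of order $N$}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let system~\eqref{eq:model} be regular on $U$. There is an open dense set $U_0\subseteq U$, on which the quotients $J$ are locally constant and $(A_J,B_J)$ is analytic in $\sigma$ for large $t$, such that the following are equivalent for each $\sigma_0\in U_0$:
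\begin{enumerate}
\item The system is uniformly controllable over some closed ball centered at $\sigma_0$.
\item The system is $\mathrm L^p$-controllable, for some $1\le p\le\infty$, over some closed ball in $U$.
\item For every $N$, the sensitivity system of order $N$ is controllable at some point of $U$.
\item For every minimal quotient $J$ at $\sigma_0$: the matrix $B_J(\cdot,\sigma_0)$ is nonzero, the isomonodromic directions form a space of dimension at most one, and the only trivial direction is $0$.
\end{enumerate}
\end{theorem}

If $A(\cdot,\sigma_0)$ is irreducible, then $A_J=A$, and every rational solution of~\eqref{eq:zc} is a polynomial of degree at most $r+1$ (Lemma~\ref{lem:zc}). Item~4 is then a finite rank computation.

If $r=0$, the minimal quotients are the eigenmodes $\dot x=a(\sigma)x+\cdots$. Every direction is isomonodromic, with $\Omega=t\,\partial_va$, so item~4 forces $d=1$. This recovers the theorem of~\cite{Chen} for scalar systems, which is the case to which that paper reduces all others.

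The implication from item~3 to item~1 is not a general fact about analytic systems. Take $A=0$ and the entire function $B=\sum_kt^ke^{k^2\sigma}/(k^3)!$. All sensitivity systems are controllable, but by M\"untz's theorem the ensemble is uniformly controllable over no interval.

The criterion determines the number that replaces Chen's bound $d\le1$.

\begin{theorem}\label{thm:dim}
Fix $n\ge1$ and $r\ge0$. There is a regular system~\eqref{eq:model} that is $\mathrm L^p$-controllable over some $d$-dimensional ball if and only if
\[
d\le 1+(n-1)\max\{rn-1,\,0\}.
\]
The bound holds for all $m$, $b$, $\F$, and $1\le p\le\infty$. It is attained by a real, uniformly controllable system with one input and a constant $B$.
\end{theorem}

For example, three states and a drift that is affine in $t$ accommodate five parameters.

The two theorems above are local in $\sigma$. The next one is global and needs no analyticity. Two parameter values belong to the same \emph{isomonodromy class} if their Stokes matrices, recalled in Subsection~\ref{ssec:stokes}, agree up to simultaneous conjugation by a diagonal matrix.

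\begin{theorem}\label{thm:global}
Let $\Sigma\subset\R^d$ be compact and $\F=\R$. Suppose that $A_r$ is constant with $n$ distinct eigenvalues, and that $A(\cdot,\sigma)$ is irreducible for every $\sigma\in\Sigma$.
\begin{enumerate}
\item System~\eqref{eq:model} is uniformly controllable over $\Sigma$ if and only if it is uniformly controllable over each isomonodromy class.
\item Suppose further that the polynomial parts at $t=\infty$ of the eigenvalues of $A(t,\sigma)$ do not depend on $\sigma$, and that no two members $A(\cdot,\sigma)$ are conjugate by a constant matrix. Then the classes are finite. Hence the system is uniformly controllable over $\Sigma$ if and only if every finite subensemble is controllable.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:osc}
For every $d\ge1$, the oscillator~\eqref{eq:osc}, with state $(y,\dot y)$ and a real input, is uniformly controllable over every compact subset of $\R^{d-1}\times(0,1)$.
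\end{corollary}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} describes the controllable subspace, shows that a differential relation in $\sigma$ prevents controllability, and recalls the asymptotic theory that we need.

Section~\ref{sec:normal} puts the controllable subspace in a normal form. It is a direct sum of $n$ spaces of scalar functions, and the entries of the Stokes matrices multiply these spaces into one another.

Section~\ref{sec:leaves} uses this structure to reduce controllability to a problem on isomonodromic leaves, solves that problem, and proves the theorems.

\subsection{Notations}

We put $\kappa:=r+1$. A dot denotes $\partial/\partial t$, and $t$ is allowed to be complex. Balls have positive radius. We write $\cP_k$ for the space of complex $n\times n$ polynomial matrices in $t$ of degree at most $k$. A \emph{multiplier} of a closed space $\cL$ of continuous functions on $\Sigma$ is a function $g\in\mathrm C^0(\Sigma,\C)$ with $g\cL\subseteq\cL$. The multipliers form a closed algebra that contains the constants.

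\section{Preliminary Results}\label{sec:prelim}

\subsection{Controllable subspaces}

Let $\Phi(t,\sigma)$ solve $\dot\Phi=A\Phi$ with $\Phi(0,\sigma)=I$, and put $K:=\Phi^{-1}B$. Let $\cL^p$ be the closed complex span, in $\mathrm X^p_\C$, of the columns of $K(t,\cdot)$ for $t\in\C$. We write $\cL:=\cL^\infty$.

\begin{lemma}\label{lem:span}
System~\eqref{eq:model} is $\mathrm L^p$-controllable over $\Sigma$ if and only if $\cL^p=\mathrm X^p_\C$.
\end{lemma}

\begin{proof}
We have $x(T,\cdot)=\Phi(T,\cdot)\big(x(0,\cdot)+\int_0^TK(t,\cdot)u(t)\,\rd t\big)$, and $\Phi(T,\cdot)$ is invertible. A continuous functional annihilates all the integrals exactly when it annihilates the columns of $K(t,\cdot)$ for $0\le t\le T$. As $K$ is entire in $t$, it then does so for all $t\in\C$. The Hahn--Banach theorem settles the case $\F=\C$. If $\F=\R$, then $K$ is real for real $t$, and a family of real functions has a dense real span exactly when it has a dense complex span.
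\end{proof}

We may therefore work over $\C$ and make changes of basis that depend on $\sigma$.

\subsection{Sensitivity systems and differential relations}

Let the system be regular on $U$, and let $K_1,\dots,K_n$ be the rows of $K$. By the formula for $x(T,\cdot)$, the sensitivity system of order $N$ is controllable at $\sigma$ exactly when the functions
\begin{equation}\label{eq:jets}
t\mapsto\partial_\sigma^\alpha K_i(t,\sigma),\qquad|\alpha|\le N,\quad 1\le i\le n,
\end{equation}
are linearly independent. Let $\Delta_N(\sigma)$ be their Gram determinant on $[0,1]$. It is real-analytic on $U$, and item~3 of Theorem~\ref{thm:main} says that no $\Delta_N$ vanishes identically.

\begin{lemma}\label{lem:pde}
If $\Delta_N\equiv0$ for some $N$, then the system is not $\mathrm L^p$-controllable over any ball in $U$, for any $1\le p\le\infty$.
\end{lemma}

\begin{proof}
The ball contains an open set on which the Gram matrix has constant rank. On a smaller open set there are smooth functions $c_{\alpha,i}$, not all zero, with $\sum_{\alpha,i}c_{\alpha,i}\,\partial^\alpha_\sigma K_i=0$ for all $t$. For a test function $\phi$ supported there, put
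\[
g_i:=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha_\sigma(c_{\alpha,i}\phi).
\]
Integration by parts gives $\int\sum_ig_iK_i(t,\cdot)\,\rd\sigma=0$ for all $t$. The transpose of a nonzero differential operator is nonzero, so $(g_1,\dots,g_n)\ne0$ for some $\phi$. This bounded function defines a nonzero functional on $\mathrm X_\C^p$ that annihilates $\cL^p$.
\end{proof}

\subsection{Canonical solutions and Stokes matrices}\label{ssec:stokes}

The following facts are classical. See~\cite{Sibuya} and~\cite[Sections 2--3]{JMU} for items 1 and 2, and~\cite{Balser} for item 3.

\begin{proposition}\label{prop:classical}
Let $A_0,\dots,A_r$ be holomorphic in a complex parameter $\sigma$ near $\sigma_0$, with $A_r=\diag(a_1,\dots,a_n)$ and the $a_j(\sigma_0)$ distinct. Choose $\varphi\in\R$ such that, at $\sigma_0$,
\begin{equation}\label{eq:phi}
(a_i-a_j)e^{\ri\kappa\varphi}\notin\R\cup\ri\R\qquad\text{for }i\ne j.
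\end{equation}
There are a connected complex neighborhood $V$ of $\sigma_0$, on which~\eqref{eq:phi} holds, and a number $\delta\in(0,\pi/4)$ with the following properties.
\begin{enumerate}
\item The equation $\dot Y=AY$ has a unique formal solution $\hat Fe^\Lambda$, where
\[
\hat F=I+\sum_{k\ge1}F^{(k)}(\sigma)t^{-k},\qquad\Lambda=\diag\big(q_j(t,\sigma)+\theta_j(\sigma)\log t\big),
\]
and $q_j=a_jt^\kappa/\kappa+\cdots$ is a polynomial in $t$ without constant term. All coefficients are holomorphic on $V$.
\item For $\ell\in\Z$, put $\varphi_\ell:=\varphi+\ell\pi/\kappa$, and consider the sector
\[
S_\ell:=\{t:\ |\arg t-\varphi_\ell|\le(\pi/2+\delta)/\kappa\}
\]
on the Riemann surface of $\log t$. For each $\sigma$ there is a unique fundamental matrix $Y_\ell$ such that $F_\ell:=Y_\ell e^{-\Lambda}$ has the asymptotic expansion $\hat F$ as $t\to\infty$ in $S_\ell$. The matrix $Y_\ell$ is holomorphic on $\C\times V$, and the expansion is uniform on $V$.
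\item For each $\sigma$, the matrix $F_\ell$ is a $\kappa$-sum of $\hat F$. In particular, if $B$ is polynomial in $t$, an entry of $F_\ell^{-1}B$ vanishes for all $t$ exactly when the same entry of $\hat F^{-1}B$ is the zero series.
\end{enumerate}
\end{proposition}

We record some consequences. Since $\hat F^{-1}A\hat F=\dot\Lambda+O(t^{-2})$, the eigenvalues of $A$ are
\begin{equation}\label{eq:eig}
\lambda_j(t)=\dot q_j(t)+\theta_j/t+O(t^{-2}).
\end{equation}
Let $\Lambda_j$ be the $j$th diagonal entry of $\Lambda$. Since $S_\ell$ has opening greater than $\pi/\kappa$,
\begin{equation}\label{eq:grow}
\text{for $i\neq j$, $e^{\Lambda_i-\Lambda_j}$ outgrows every power of $t$ along some ray in $S_\ell$.}
\end{equation}
The \emph{Stokes matrices} $C_\ell(\sigma)$ are defined by $Y_{\ell+1}=Y_\ell C_\ell$. In $S_\ell\cap S_{\ell+1}$ we have
\begin{equation}\label{eq:unip}
e^\Lambda C_\ell^{\pm1}e^{-\Lambda}\to I\qquad\text{as }t\to\infty,
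\end{equation}
so the diagonal entries of $C_\ell$ and of $C_\ell^{-1}$ equal $1$. With $\Theta:=\diag(\theta_j)$, uniqueness gives $Y_{\ell+2\kappa}=Y_\ell e^{2\pi\ri\Theta}$. Hence
\begin{equation}\label{eq:period}
C_0C_1\cdots C_{2\kappa-1}=e^{2\pi\ri\Theta},\qquad C_{\ell+2\kappa}=e^{-2\pi\ri\Theta}C_\ell\, e^{2\pi\ri\Theta}.
\end{equation}
We put $Z_\ell:=Y_\ell^{-1}$, so that $Z_\ell=C_\ell Z_{\ell+1}$ and $Z_\ell B=Z_\ell(0,\cdot)K$.

\section{Stokes Normal Forms}\label{sec:normal}

In this section we express the controllable subspace, the quotients, and the zero-curvature equation in terms of the Stokes matrices.

\subsection{Splitting of the controllable subspace}

Fix $\sigma_0\in V$, and let $2\gamma>0$ be the least of the numbers $|\re((a_i-a_j)(\sigma_0)e^{\ri\kappa\varphi})|/\kappa$ for $i\ne j$. (If $n=1$, take $\gamma=1$.) We consider compact sets $\Sigma$ on which
\begin{equation}\label{eq:small}
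|a_j(\sigma)-a_j(\sigma_0)|<\gamma\sin\delta\qquad\text{for all }j.
\end{equation}
Small balls around $\sigma_0$ have this property. The proof below uses only~\eqref{eq:small}, continuity in $\sigma$, and uniformity of the asymptotics over $\Sigma$.

\begin{theorem}\label{thm:split}
Assume~\eqref{eq:small}. The closed span $\cL_j\subseteq\mathrm C^0(\Sigma,\C)$ of the entries of the $j$th row of $(Z_\ell B)(t,\cdot)$, for $t\in\C$, does not depend on $\ell$. Moreover, for all $\ell$, $i$, and $j$,
\begin{equation}\label{eq:split}
Z_\ell(0,\cdot)\,\cL=\cL_1\oplus\cdots\oplus\cL_n\qquad\text{and}\qquad(C_\ell)_{ij}\,\cL_j\subseteq\cL_i.
\end{equation}
\end{theorem}

We need a variant of Watson's lemma that tolerates a small exponential type.

\begin{lemma}\label{lem:watson}
Let $0<\epsilon<\gamma\sin\delta$. Let $f$ be continuous on the sector $|\arg\zeta|\le\pi/2+\delta$ and holomorphic inside it. If $|f(\zeta)|\le Ce^{\epsilon|\zeta|}$ on the sector and $|f(\zeta)|\le Ce^{-\gamma\zeta}$ for $\zeta>0$, then $f\equiv0$.
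\end{lemma}

\begin{proof}
Put $c:=\gamma\sin\delta-\epsilon$. The function $f(\zeta)e^{(\gamma-\ri c)\zeta}$ is of exponential type, and it is bounded on both edges of the sector $0\le\arg\zeta\le\pi/2+\delta$. This sector has opening less than $\pi$, so the function is bounded in it by the Phragm\'en--Lindel\"of principle. Together with the reflected argument, this gives
\[
|f(\zeta)|\le C'e^{-\gamma\re\zeta-c|\im\zeta|}\qquad\text{for }\re\zeta\ge0.
\]
Thus $f$ is bounded in the right half-plane and $\int\log|f(\ri y)|\,(1+y^2)^{-1}\rd y=-\infty$, which forces $f\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
For the moment, write $\cL^\ell_j$ for the span defined with $Z_\ell$. The space $Z_\ell(0,\cdot)\cL$ is the closed span of the columns of $Z_\ell B$, so it lies in $\bigoplus_j\cL_j^\ell$. For the reverse inclusion, let complex measures $(\mu_1,\dots,\mu_n)$ annihilate it. Fix a column index $\nu$ and put
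\[
I_j(t):=\int_\Sigma(Z_\ell B)_{j\nu}(t,\sigma)\,\rd\mu_j(\sigma).
\]
These functions are entire, and $\sum_jI_j=0$. By the Hahn--Banach theorem, it suffices to show that each of them vanishes.

Put $\zeta:=(te^{-\ri\varphi_\ell})^\kappa$ and $\alpha_j:=a_j(\sigma_0)e^{\ri\kappa\varphi_\ell}/\kappa$. The real parts of the $\alpha_j$ are at least $2\gamma$ apart. Since $Z_\ell=e^{-\Lambda}F_\ell^{-1}$, condition~\eqref{eq:small} provides a positive $\epsilon<\gamma\sin\delta$ such that
\[
|I_j(t)|\le C\exp\big(-\re(\alpha_j\zeta)+\epsilon|\zeta|\big)\qquad\text{on }S_\ell.
\]
Suppose that some $I_j$ is nonzero, and choose such a $j$ with $\re\alpha_j$ least. The function $f:=e^{\alpha_j\zeta}I_j$ is $O(e^{\epsilon|\zeta|})$ on the sector. For $\zeta>0$, the identity $I_j=-\sum_{i\ne j}I_i$ shows that $f=O(e^{-(2\gamma-\epsilon)\zeta})=O(e^{-\gamma\zeta})$. Lemma~\ref{lem:watson} gives $I_j\equiv0$, a contradiction.

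We have shown that $Z_\ell(0,\cdot)\cL=\bigoplus_j\cL^\ell_j$. Therefore $C_\ell$ maps $\bigoplus_j\cL_j^{\ell+1}$ onto $\bigoplus_j\cL_j^\ell$. Applying $C_\ell$ and its inverse to vectors with one nonzero component, we obtain
\[
(C_\ell)_{ij}\cL_j^{\ell+1}\subseteq\cL_i^\ell,\qquad(C_\ell^{-1})_{ij}\cL_j^\ell\subseteq\cL_i^{\ell+1}.
\]
Both matrices have unit diagonal, so $\cL_j^\ell=\cL_j^{\ell+1}$, and~\eqref{eq:split} follows.
\end{proof}

\subsection{The Stokes graph and quotients}

On the vertices $1,\dots,n$, draw an edge from $j$ to $i$ of \emph{weight} $(C_\ell)_{ij}$ for each $i\ne j$ and each $0\le\ell<2\kappa$. The weight of a walk is the product of the weights of its edges, and it is a function of $\sigma$. By~\eqref{eq:split}, the weight of a walk from $j$ to $i$ multiplies $\cL_j$ into $\cL_i$. In particular,
\begin{equation}\label{eq:mult}
\text{the weight of a closed walk through $j$ is a multiplier of $\cL_j$.}
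\end{equation}
The \emph{Stokes graph at $\sigma$} consists of the edges whose weights do not vanish at $\sigma$. A \emph{source set} is a nonempty set of vertices that no edge of this graph enters from outside. The vertices from which a given vertex can be reached form a source set. It follows that minimal source sets are strongly connected, and that every vertex can be reached from one of them.

Let $J$ be a source set. Denote by $Z_\ell^J$ the rows of $Z_\ell$ indexed by $J$, and by $C_\ell^J$, $\Lambda_J$, $\Theta_J$ the $J\times J$ blocks of $C_\ell$, $\Lambda$, $\Theta$. Let $Y_\ell^J$ be the inverse of the $J\times J$ block of $Z_\ell$. By~\eqref{eq:period}, we have $(C_\ell)_{ij}=0$ for $i\in J$, $j\notin J$ and all $\ell\in\Z$. Hence
\begin{equation}\label{eq:YJ}
Z^J_\ell=C_\ell^JZ^J_{\ell+1},\qquad Y^J_{\ell+1}=Y^J_\ell C^J_\ell,\qquad Y_\ell^J=F_\ell^Je^{\Lambda_J},
\end{equation}
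with $F_\ell^J=I+O(1/t)$ in $S_\ell$. The matrix $Y_\ell^J$ is meromorphic in $t$. Its poles do not depend on $\ell$, and there are finitely many because the sectors cover all directions.

\begin{lemma}\label{lem:quot}
A set $J$ is a quotient at $\sigma$ if and only if it is a source set at $\sigma$. In that case $Q=Y_\ell^JZ_\ell^J$, the $Y_\ell^J$ are fundamental matrices of $A_J$, and $\sum_{j\in J}\theta_j(\sigma)\in\Z$.
\end{lemma}

\begin{proof}
Let $J$ be a source set. By~\eqref{eq:YJ}, the meromorphic matrix $Q:=Y_\ell^JZ_\ell^J$ does not depend on $\ell$ and tends to the coordinate projection as $t\to\infty$. It is therefore rational and of the required form. The matrix $QY_\ell$ consists of $Y_\ell^J$ and zero columns, so~\eqref{eq:quot} holds with $A_J:=\dot Y^J_\ell(Y_\ell^J)^{-1}$. Equation~\eqref{eq:quot} shows that $A_J$ is rational. By~\eqref{eq:unip} we have $\det C_\ell^J=1$, and then~\eqref{eq:period} gives $\sum_{j\in J}\theta_j\in\Z$.

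Conversely, let $Q$ be as in Definition~\ref{def:quot}. The columns of $QY_\ell$ solve $\dot x=A_Jx$, and those indexed by $J$ form a fundamental matrix $(I+O(1/t))e^{\Lambda_J}$. A column with index $j\notin J$ equals this matrix times a constant vector $c$, and it is also $O(1/t)e^{\Lambda_j}$. By~\eqref{eq:grow}, $c=0$. So for every $\ell$, the columns of $Y_\ell$ with indices outside $J$ span $\ker Q(t)$. This determines $Q$, and it shows that $(C_\ell)_{ij}=0$ for $i\in J$ and $j\notin J$.
\end{proof}

\subsection{Monodromy maps and generic points}

Let $J$ be a minimal source set at $\sigma_0$. Choose a closed walk in $J$ that visits all its vertices and whose weight $\Gamma$ does not vanish at $\sigma_0$. If $|J|=1$, take the empty walk, with $\Gamma=1$. For $i\in J$, cut the walk at its first visit to $i$, and let $g_i$ and $g_i'$ be the weights of the first and second pieces. Then $g_ig_i'=\Gamma$. Put
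\[
D:=\diag(g_i)_{i\in J},\qquad\tilde C_\ell:=D^{-1}C^J_\ell D,\qquad\tilde Y_\ell:=Y^J_\ell D,\qquad\tilde Z_\ell:=D^{-1}Z_\ell^J.
\]
The \emph{monodromy map} $M_J$ lists the entries of $\tilde C_0,\dots,\tilde C_{2\kappa-1}$. Its off-diagonal components are
\begin{equation}\label{eq:ratio}
(\tilde C_\ell)_{ij}=\Gamma^{-2}\cdot\big(\Gamma\,g_i'\,(C_\ell)_{ij}\,g_j\big),
\end{equation}
and the expression in parentheses is the weight of a closed walk that visits all of $J$.

Now let the system be regular, and extend it holomorphically in $\sigma$.

\begin{definition}
A point $\sigma_0\in U$ is {\bf generic} if it has a neighborhood $V$ as in Proposition~\ref{prop:classical} on which the following hold:
\begin{enumerate}
\item[\textup{(G1)}] Each edge weight vanishes identically or nowhere.
\item[\textup{(G2)}] For each minimal source set $J$, the map $M_J$ has constant rank. So does the pair $(M_J,c)$, for each coefficient $c$ of each $q_j$ with $j\in J$.
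\item[\textup{(G3)}] Each entry of $\hat F^{-1}B$ is identically zero or has a nowhere vanishing leading coefficient.
\end{enumerate}
We let $U_0$ be the set of generic points.
\end{definition}

These conditions can be met, one after another, by avoiding the zeros of finitely many nonzero holomorphic functions. Such zeros are nowhere dense among the real points, so $U_0$ is open and dense. By (G1) and Lemma~\ref{lem:quot}, the quotients are constant near a generic point, and $(A_J,B_J)$ is analytic in $\sigma$ for large $t$.

Near a generic point, the relations~\eqref{eq:period} hold with $\tilde C_\ell$ and $\Theta_J$ in place of $C_\ell$ and $\Theta$. Consequently,
\begin{equation}\label{eq:allconst}
\partial_vM_J=0\quad\Longrightarrow\quad\partial_v\Theta_J=0\ \text{ and }\ \partial_v\tilde C_\ell=0\text{ for all }\ell\in\Z.
\end{equation}

\subsection{The zero-curvature condition}

The next lemma is an infinitesimal form of a theorem of Jimbo, Miwa, and Ueno~\cite{JMU}. We include the proof because we need it for quotients.

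\begin{lemma}\label{lem:zc}
Let $\sigma_0$ be generic and let $J$ be a quotient.
\begin{enumerate}
\item If $(v,\Omega)$ solves~\eqref{eq:zc}, there is a constant diagonal matrix $E$ such that, for all $\ell$,
\begin{equation}\label{eq:Omega}
\Omega=(\partial_vF_\ell^J)(F_\ell^J)^{-1}+F^J_\ell\,(\partial_v\Lambda_J-E)\,(F_\ell^J)^{-1}.
\end{equation}
In particular, $\Omega=O(t^\kappa)$. Moreover, $\partial_v$ annihilates the weight of every closed walk in $J$. For $J=\{1,\dots,n\}$, this item holds wherever $A_r$ has distinct eigenvalues, and $\Omega$ is a polynomial.
\item Let $J$ be minimal. Then $v$ is isomonodromic if and only if $\partial_vM_J=0$. It is trivial if and only if, in addition, $\partial_vq_j=0$ for all $j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:zc} says that $\partial_vY^J_\ell-\Omega Y^J_\ell$ solves $\dot Y=A_JY$. It therefore equals $Y_\ell^JE_\ell$ for a constant matrix $E_\ell$. By~\eqref{eq:YJ} and Cauchy's estimates in $\sigma$, the matrix $e^{\Lambda_J}E_\ell e^{-\Lambda_J}$ has polynomial growth in $S_\ell$. By~\eqref{eq:grow}, $E_\ell$ is diagonal. Differentiating $Y^J_{\ell+1}=Y_\ell^JC_\ell^J$ gives
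\[
\partial_vC^J_\ell=C^J_\ell E_{\ell+1}-E_\ell C^J_\ell.
\]
The diagonal of this identity shows that $E_\ell=E$ is independent of $\ell$, which gives~\eqref{eq:Omega}. Its other entries read $\partial_v(C_\ell)_{ij}=(E_{jj}-E_{ii})(C_\ell)_{ij}$, and the factors $E_{jj}-E_{ii}$ sum to zero along a closed walk. For the full set $J$, genericity has not been used. In that case $\Omega$ solves a linear differential equation with polynomial coefficients, so it has no poles.

Now let $J$ be minimal. If $v$ is isomonodromic, item~1 and~\eqref{eq:ratio} give $\partial_vM_J=0$. If $\Omega$ is also bounded at infinity, then $\partial_v\Lambda_J$ is bounded by~\eqref{eq:Omega}, so $\partial_vq_j=0$ for $j\in J$.

Conversely, suppose that $\partial_vM_J=0$. By~\eqref{eq:allconst}, the meromorphic matrix $\Omega:=(\partial_v\tilde Y_\ell)\tilde Y_\ell^{-1}$ does not depend on $\ell$. It solves~\eqref{eq:zc}, and it satisfies~\eqref{eq:Omega} with $E=-(\partial_vD)D^{-1}$. Thus it has polynomial growth and is rational. It is bounded at infinity if $\partial_vq_j=0$ for all $j\in J$.
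\end{proof}

\section{Reductions to Isomonodromic Leaves}\label{sec:leaves}

In the first three subsections, the system is regular and $\sigma_0$ is generic. For a minimal quotient $J$, let $e$ be the dimension of the space of its isomonodromic directions. By Lemma~\ref{lem:zc}, $M_J$ has rank $d-e$. By the rank theorem, there are holomorphic coordinates
\[
(w,s)\in\C^{d-e}\times\C^e
\]
centered at $\sigma_0$ such that $w$ consists of components of $M_J-M_J(\sigma_0)$ and $M_J$ depends on $w$ only. The sets $w=\mathrm{const}$ are the \emph{isomonodromic leaves}. By~\eqref{eq:allconst}, $\Theta_J$ and all the $\tilde C_\ell$ are independent of $s$.

\subsection{Leaves that obstruct controllability}

We find a differential relation along the leaves by counting dimensions. The device is familiar from the elimination theory of holonomic functions~\cite{Lipshitz}.

\begin{proposition}\label{prop:neg}
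If item~4 of Theorem~\ref{thm:main} fails at $\sigma_0$, then $\Delta_N\equiv0$ for some $N$.
\end{proposition}

\begin{proof}
Let $J$ be a minimal quotient for which item~4 fails. If $B_J(\cdot,\sigma_0)=0$, then $Z_0^JB$ vanishes at $\sigma_0$. By (G3) and item~3 of Proposition~\ref{prop:classical}, it vanishes on $V$. The rows of $K$ are then dependent near $\sigma_0$, so $\Delta_0\equiv0$.

Otherwise, Lemma~\ref{lem:zc} and (G2) leave two cases:
\begin{itemize}
\item[(a)] $e\ge2$;
\item[(b)] $e=1$, and $q_j$ is independent of $s$ for all $j\in J$.
\end{itemize}
Fix a real point $\sigma$ near $\sigma_0$, and consider at this point the entire functions of $t$ given by
\[
f^\alpha_\ell:=\partial_s^\alpha(\tilde Z_\ell B).
\]
Since $\tilde C_\ell$ is independent of $s$, we have $f_\ell^\alpha=\tilde C_\ell f^\alpha_{\ell+1}$. Hence $\tilde Y_\ell f^\alpha_\ell$ does not depend on $\ell$.

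In $S_\ell$ we have $\tilde Z_\ell B=e^{-\Lambda_J}O(t^b)$, uniformly in the complex parameter. Each derivative that falls on $e^{-\Lambda_J}$ contributes a polynomial of degree at most $\kappa$. By Cauchy's estimates, $\tilde Y_\ell f^\alpha_\ell$ is $O(t^{b+\kappa|\alpha|})$ in case~(a) and $O(t^b)$ in case~(b).

Choose a nonzero polynomial $P(t)$ such that $P\tilde Y_0$ is entire. By Liouville's theorem, $P\tilde Y_0f_0^\alpha$ is a polynomial matrix. Its degree is at most $\deg P+b+\kappa|\alpha|$ in case~(a), and at most $\deg P+b$ in case~(b). So the $f_0^\alpha$ with $|\alpha|\le N$ span a space of dimension $O(N)$ in case~(a) and $O(1)$ in case~(b). The number of indices $\alpha$ is at least $N^2/2$ and $N+1$, respectively. For large $N$ there is thus a nontrivial relation $\sum_\alpha c_\alpha f_0^\alpha=0$.

The first row of $\tilde Z_0B$ is $\xi K$, where $\xi$ is a nowhere vanishing row vector that does not depend on $t$. The relation $\sum_\alpha c_\alpha\partial_s^\alpha(\xi K)=0$ is a nontrivial relation among the functions~\eqref{eq:jets}, as its terms of highest order show. Hence every real point near $\sigma_0$ is a zero of some $\Delta_N$. One of the $\Delta_N$ vanishes on a set of positive measure, and therefore on all of $U$.
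\end{proof}

\subsection{Approximation on one-dimensional leaves}

When $e=1$ and some $q_j$ does vary along the leaves, the $j$th row of $Z_\ell B$ resembles the family $e^{st^k}$. The Cauchy kernel is a superposition of such exponentials. We show that the same superposition of the actual functions is close enough to it. The construction is modeled on the inversion of elliptic operators in analytic microlocal analysis~\cite{SKK}.

\begin{lemma}\label{lem:cauchy}
Let $1\le k\le\kappa$ be an integer, and let $W\subseteq\C^{d-1}$ be an open polydisk. For each $\ell$, let $h_\ell(t,w,s)$ be holomorphic and nowhere zero for $t\in S_\ell$ large, $w\in W$, and $|s|<\rho_0$. Suppose that, uniformly in $(w,s)$,
\begin{equation}\label{eq:symbol}
\partial_s\log h_\ell=t^k+O(|t|^{k-1}).
\end{equation}
Then there is a $\rho\in(0,\rho_0)$ with the following property. Put $\Pi:=W\times\{|s|<\rho\}$, and let $\Sigma\subset\Pi$ be compact. Let $\mathcal M\subseteq\mathrm C^0(\Sigma,\C)$ be a closed subspace that contains all the $h_\ell(t,\cdot)$ and has the components of $w$ as multipliers. Then $\mathcal M$ contains the restriction of every bounded holomorphic function on $\Pi$.
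\end{lemma}

\begin{proof}
Let $\rho<\min\{\rho_0,1/2\}$. The constants $C$ below do not depend on $\rho$. Put $\eta:=\delta/\kappa$ and $c:=\sin k\eta$, and note that $k\eta<\pi/4$.

Write a point of the circle $|\zeta|=\rho$ as $\zeta=\rho e^{-\ri k\psi}$ with $0\le\psi<2\pi/k$. Choose $\ell$, piecewise constant in $\psi$, such that $S_\ell$ contains all directions within $\eta$ of $\psi$. Only finitely many $\ell$ occur. Integrating~\eqref{eq:symbol} from $\zeta$ to $s$ gives
\begin{equation}\label{eq:quotient-h}
\frac{h_\ell(t,w,s)}{h_\ell(t,w,\zeta)}=e^{-(\zeta-s)t^k+R},\qquad|R|\le C|\zeta-s|\,|t|^{k-1}.
\end{equation}
Fix $t_0$, independent of $\rho$, so large that this holds and $|R|\le\frac c2|\zeta-s||t|^k$ for $|t|\ge t_0$. Define
\[
H(w,s,\zeta):=\int_{t_0e^{\ri\psi}}^{\infty e^{\ri\psi}}\frac{h_\ell(t,w,s)}{h_\ell(t,w,\zeta)}\,kt^{k-1}\,\rd t.
\]
On the ray of integration, $\re((\zeta-s)t^k)\ge(\rho-|s|)|t|^k$. So the integral converges absolutely and uniformly for $(w,s)$ in compact subsets of $\Pi$.

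We claim that
\begin{equation}\label{eq:kernel}
\Big|H(w,s,\zeta)-\frac1{\zeta-s}\Big|\le C|\zeta-s|^{-1+1/k}\qquad\text{on }\Pi.
\end{equation}
Fix $(w,s)$ and put $a:=|\zeta-s|\le1$. The argument of $(\zeta-s)e^{\ri k\psi}$ lies in $(-\pi/2,\pi/2)$. Rotate the ray by $-\eta$ if this argument is nonnegative, and by $\eta$ otherwise. The integrand decays exponentially in all intermediate directions. So the rotation changes the integral only by an integral over an arc of $|t|=t_0$, which is $O(1)$.

On the new ray, put $\tau:=|t|^k$. There $\re((\zeta-s)t^k)\ge ca\tau$. By~\eqref{eq:quotient-h} and the inequality $|e^R-1|\le|R|e^{|R|}$, dropping $R$ changes the integral by at most
\[
C\int_0^\infty a\,\tau^{1-1/k}e^{-ca\tau/2}\,\rd\tau=C'a^{-1+1/k}.
\]
The integral without $R$ equals $(\zeta-s)^{-1}+O(1)$. This proves~\eqref{eq:kernel}.

Let $f$ be holomorphic on $W\times\{|s|<\rho'\}$ for some $\rho'>\rho$, with $|f|\le1$ on $\Pi$. Put
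\[
\tilde f(w,s):=\frac1{2\pi\ri}\oint_{|\zeta|=\rho}f(w,\zeta)H(w,s,\zeta)\,\rd\zeta.
\]
This function is holomorphic on $\Pi$. Cauchy's formula and~\eqref{eq:kernel} give $|f-\tilde f|\le C\rho^{1/k}$ on $\Pi$. We now fix $\rho$ so that $C\rho^{1/k}\le1/2$.

For fixed $t$ and $\zeta$, the function $f(w,\zeta)/h_\ell(t,w,\zeta)$ is holomorphic on $W$. On $\Sigma$ it is a uniform limit of polynomials in $w$, and so it is a multiplier of $\mathcal M$. Thus $\tilde f|_\Sigma$ is an absolutely convergent integral of elements of $\mathcal M$, and it belongs to $\mathcal M$.

Let $\varkappa\le1$ be the supremum of $\operatorname{dist}(f|_\Sigma,\mathcal M)$ over all holomorphic $f$ on $\Pi$ with $|f|\le1$. Dilating in $s$, we see that the supremum may be taken over the functions $f$ just considered. For these,
\[
\operatorname{dist}(f|_\Sigma,\mathcal M)=\operatorname{dist}\big((f-\tilde f)|_\Sigma,\mathcal M\big)\le\varkappa/2.
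\]
Hence $\varkappa=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Item~1 contains item~2 as a special case. Item~2 implies item~3 by Lemma~\ref{lem:pde}, and item~3 implies item~4 by Proposition~\ref{prop:neg}. It remains to derive item~1 from item~4.

Let $\Sigma\subset\R^d$ be a closed ball centered at $\sigma_0$ that satisfies~\eqref{eq:small}. We will shrink it finitely many times. By Theorem~\ref{thm:split}, we must show that $\cL_i=\mathrm C^0(\Sigma,\C)$ for every $i$. Each vertex can be reached from some minimal source set, and hence from any chosen vertex of that set, along a walk of nowhere vanishing weight. So it suffices to treat one vertex $j$ in each minimal source set $J$. We first make two observations that hold for every $j\in J$.

First, the components of $w$ are multipliers of $\cL_j$. Indeed, if $\Sigma$ is small, $\Gamma(\Sigma)$ lies in a closed disk that omits $0$. Then $1/\Gamma$ is a uniform limit of polynomials in $\Gamma$, and the claim follows from~\eqref{eq:mult} and~\eqref{eq:ratio}.

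Second, $\cL_j\ne0$. Indeed, $B_J\ne0$ gives $\cL_i\ne0$ for some $i\in J$, and $J$ is strongly connected. By item~3 of Proposition~\ref{prop:classical}, some entry in the $j$th row of $\hat F^{-1}B$ is nonzero. By (G3), the corresponding entry of $Z_\ell B$ has the form
\begin{equation}\label{eq:h}
h_\ell(t,\sigma)=e^{-q_j(t,\sigma)}\,t^{N-\theta_j(\sigma)}\,\beta(\sigma)\,\big(1+O(1/t)\big)\qquad\text{in }S_\ell,
\end{equation}
uniformly on a complex neighborhood of $\sigma_0$. Here $N\in\Z$, and $\beta$ is holomorphic and nowhere zero. By Theorem~\ref{thm:split}, $h_\ell(t,\cdot)\in\cL_j$ for \emph{every} $\ell$.

\emph{Case 1: $e=0$.} Take any $j\in J$. The map $w$ is a holomorphic chart, so on a small $\Sigma$ the coordinates $\sigma_1,\dots,\sigma_d$ are uniform limits of polynomials in $w$. They are therefore multipliers of $\cL_j$. By the Stone--Weierstrass theorem, so is every continuous function. For large $t$, the function $h_\ell(t,\cdot)\in\cL_j$ has no zeros. Hence $\cL_j=\mathrm C^0(\Sigma,\C)$.

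\emph{Case 2: $e=1$.} The direction $\partial_s$ is not trivial, so by Lemma~\ref{lem:zc} we can choose $j\in J$ with $\partial_sq_j\ne0$. Let $k\ge1$ be the largest integer such that the coefficient $c_k$ of $t^k$ in $q_j$ depends on $s$. By (G2), $\partial_sc_k(\sigma_0)\ne0$. We may therefore take $c_k(\sigma_0)-c_k$ as the coordinate $s$.

Since $\partial_s\theta_j=0$, formula~\eqref{eq:h} and Cauchy's estimates give~\eqref{eq:symbol} on a small polydisk. Let $\Pi$ be as in Lemma~\ref{lem:cauchy}, and shrink $\Sigma$ so that it lies in $\Pi$. The lemma shows that $\cL_j$ contains all polynomials in $\sigma_1,\dots,\sigma_d$. Again $\cL_j=\mathrm C^0(\Sigma,\C)$. \qed

\subsection{Counting parameters}

Fix one matrix $A\in\cP_r$ whose coefficient $A_r$ is diagonal with distinct entries, and put $\cT\Omega:=\dot\Omega+[\Omega,A]$. Call $A$ \emph{connected} if no permutation of the coordinates makes it block diagonal. Equivalently, the only constant diagonal matrices that commute with $A$ are scalar.

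\begin{lemma}\label{lem:count}
Let $A$ be connected and $n\ge2$, so that $r\ge1$. The kernel of $\cT$ on $\cP_\kappa$ is $\C I$, and $\cT(\cP_\kappa)\cap\cP_r$ has codimension $(n-1)(rn-1)$ in $\cP_r$.
\end{lemma}

\begin{proof}
If $\cT\Omega=0$, then~\eqref{eq:Omega} with $v=0$ shows that the polynomial $\Omega$ tends to a diagonal matrix at infinity. So $\Omega$ is constant and diagonal. It commutes with $A$, and hence it is scalar.

Let $\mathcal W:=\{\Omega\in\cP_\kappa:\cT\Omega\in\cP_r\}$. This space contains the constant matrices. For a constant diagonal $E$ and $1\le k\le\kappa$, the formal series $G:=t^k\hat FE\hat F^{-1}$ satisfies $\cT G=kt^{k-1}\hat FE\hat F^{-1}$, which has degree at most $r$. Removing the negative powers of $t$ from $G$ changes $\cT G$ by terms of degree less than $r$. So $\mathcal W$ contains an element with leading term $Et^k$.

Conversely, if $\Omega\in\mathcal W$ has degree $k\ge1$, the coefficient of $t^{k+r}$ in $\cT\Omega$ vanishes. The leading coefficient of $\Omega$ then commutes with $A_r$ and is diagonal. It follows that $\dim\mathcal W=n^2+\kappa n$. The codimension in question is
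\[
\kappa n^2-(n^2+\kappa n-1)=(n-1)(rn-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Suppose that a regular system is $\mathrm L^p$-controllable over a ball. Pass to a smaller ball on which $A_r$ is diagonalized and the set of nonzero entries of $A(\cdot,\sigma)$ does not change. Each diagonal block of $A$, with the corresponding rows of $B$, is again regular and controllable. The asserted bound is nondecreasing in $n$, so we may assume that $A$ is connected.

If $n=1$, equation~\eqref{eq:zc} is solved by integration for every $v$, and Theorem~\ref{thm:main} gives $d\le1$. Let $n\ge2$, and fix a generic point. By Lemma~\ref{lem:count}, the vectors $v$ with $\partial_vA\in\cT(\cP_\kappa)$ form a space of dimension at least $d-(n-1)(rn-1)$. By Lemma~\ref{lem:zc}, they annihilate the weights of all closed walks, so they are isomonodromic for every minimal quotient. Theorem~\ref{thm:main} gives $d-(n-1)(rn-1)\le1$.

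For the converse, it suffices to attain the bound, because uniform controllability passes to closed subsets of $\Sigma$. If $r=0$ or $n=1$, take $A=t^r\diag(1,\dots,n)+\sigma I$ with $\sigma\in\R$, and $B=(1,\dots,1)^\top$. The minimal quotients are singletons, and the solutions of~\eqref{eq:zc} are $\Omega=vt+\mathrm{const}$. So item~4 holds.

Now let $r\ge1$ and $n\ge2$. Let $A^0(t)$ have the entries
\[
A^0_{jj}=jt^r\quad(1\le j\le n),\qquad A^0_{1j}=t^{r-1},\quad A^0_{j1}=(j-1)/n\quad(2\le j\le n),
\]
and zeros elsewhere. Its characteristic equation is
\[
\lambda-t^r=\sum_{j\ge2}\frac{(j-1)t^{r-1}}{n(\lambda-jt^r)}.
\]
By~\eqref{eq:eig}, $\theta_j=1/n$ for $j\ge2$ and $\theta_1=1/n-1$. No proper nonempty subset of the $\theta_j$ has an integer sum. By Lemma~\ref{lem:quot}, $A^0$ and all nearby elements of $\cP_r$ are irreducible.

Put $d:=1+(n-1)(rn-1)$. Since $A^0$ is real and connected, Lemma~\ref{lem:count} provides real matrices $A^1,\dots,A^{d-1}\in\cP_r$ that form a basis of a complement of $\cT(\cP_\kappa)\cap\cP_r$. Define
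\[
A(t,\sigma):=A^0(t)+\sum_{i<d}\sigma_iA^i(t)+\sigma_dI,\qquad B:=(1,0,\dots,0)^\top.
\]
At every $\sigma$, equation~\eqref{eq:zc} has the two solutions $(v,\Omega)=(0,I)$ and $((0,\dots,0,1),tI)$. At $\sigma=0$, they span all solutions in $\C^d\times\cP_\kappa$. The dimension of a kernel is upper semicontinuous, so the same is true near $0$. By Lemma~\ref{lem:zc}, there are no other rational solutions. Thus item~4 of Theorem~\ref{thm:main} holds at the generic points near $0$.
\end{proof}

\subsection{Global controllability}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Diagonalize the constant matrix $A_r$ and fix $\varphi$. Apply Proposition~\ref{prop:classical} with the entries of $A_0,\dots,A_{r-1}$ as parameters. By uniqueness and compactness, the $Y_\ell$ are defined and continuous over all of $\Sigma$, with one $\delta$ and uniform asymptotics. Condition~\eqref{eq:small} is automatic, so Theorem~\ref{thm:split} holds over $\Sigma$.

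Let $\mathcal A$ be the algebra of multipliers of $\cL$. It is unaffected by changes of basis. In the original basis the system is real, so $\cL$ is closed under complex conjugation, and so is $\mathcal A$. Call a closed walk \emph{spanning} if it visits every vertex. By~\eqref{eq:split} and~\eqref{eq:mult}, $\mathcal A$ contains the weights of all spanning closed walks.

These weights are constant on isomonodromy classes. Conversely, suppose that they all agree at $\sigma$ and $\sigma'$. By irreducibility and Lemma~\ref{lem:quot}, the Stokes graph at $\sigma$ is strongly connected. So some spanning closed walk has weight $\Gamma(\sigma')=\Gamma(\sigma)\ne0$. Formula~\eqref{eq:ratio} then gives $\tilde C_\ell(\sigma)=\tilde C_\ell(\sigma')$ for $0\le\ell<2\kappa$. In view of~\eqref{eq:period}, the two points lie in the same class. Hence the classes are closed, and each level set of $\mathcal A$ is contained in a class.

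Suppose that the system is uniformly controllable over each class. Fix $f\in\mathrm C^0(\Sigma,\C^n)$ and $\epsilon>0$. For each level set of $\mathcal A$, there is a $g\in\cL$ with $|f-g|<\epsilon$ on that set. The inequality persists on an open union of level sets that contains it. Finitely many of these open sets, with associated functions $g_1,\dots,g_N$, cover $\Sigma$. By the Stone--Weierstrass theorem, $\mathcal A$ consists of all continuous functions that are constant on its level sets. It therefore contains a partition of unity $\chi_1,\dots,\chi_N$ subordinate to the cover. The function $\sum_i\chi_ig_i$ belongs to $\cL$ and is within $\epsilon$ of $f$. So the system is uniformly controllable over $\Sigma$. The converse follows from Tietze's extension theorem, and item~1 is proved.

In item~2, the $q_j$ do not depend on $\sigma$, by~\eqref{eq:eig}. Suppose that $C_\ell(\sigma')=D^{-1}C_\ell(\sigma)D$ for all $\ell$, with $D$ diagonal. By~\eqref{eq:period}, $\Theta(\sigma)-\Theta(\sigma')$ has integer entries. If it is zero, then
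\[
Y_\ell(t,\sigma)\,D\,Y_\ell(t,\sigma')^{-1}
\]
is entire, does not depend on $\ell$, and tends to $D$ at infinity. It therefore equals $D$, so $A(\cdot,\sigma')=D^{-1}A(\cdot,\sigma)D$, and by hypothesis $\sigma'=\sigma$. Thus $\Theta$ is injective on each class, and its values there differ by integer matrices. Since $\Theta$ is bounded on $\Sigma$, each class is finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:osc}]
Here $r=d$ and
\[
A=\begin{bmatrix}0&1\\-\sum_{k=1}^d\sigma_kt^{k-1}&-t^d\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad A_r=\diag(0,-1).
\]
The eigenvalues of $A$ are $-\sigma_d/t+O(t^{-2})$ and $-t^d+\sigma_d/t+O(t^{-2})$. Their polynomial parts do not depend on $\sigma$, and $\Theta=\diag(-\sigma_d,\sigma_d)$. Since $0<\sigma_d<1$, every member is irreducible by Lemma~\ref{lem:quot}. Distinct members are not conjugate, because $\det A$ determines $\sigma$.

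By the proof of item~2 above, distinct points of one class have values of $\sigma_d$ that differ by a nonzero integer. So every class is a single point. Each individual oscillator is controllable, since $u$ prescribes $\ddot y$ freely. Theorem~\ref{thm:global} now applies.
\end{proof}

\section{Conclusions}

We have characterized controllability near generic parameter values for real-analytic linear ensembles that are polynomial in time and whose leading drift coefficient has simple eigenvalues. Each minimal quotient must receive a nonzero input, and it may have at most one isomonodromic parameter, which must be nontrivial. Time-invariant systems are the extreme case in which every parameter is isomonodromic. Parameters that move the Stokes matrices supply multipliers of the controllable subspace, and this lets one input control ensembles of any dimension.

Repeated leading eigenvalues and periodic coefficients are not covered by our theorems. Global controllability when the leading coefficient varies with the parameter also remains open. The proofs give no estimate of the size of the inputs.

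\begin{thebibliography}{99}

\bibitem{ABS} A.~Agrachev, Yu.~Baryshnikov, and A.~Sarychev, ``Ensemble controllability by Lie algebraic methods,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~22, 2016. arXiv:1603.07133.

\bibitem{Balser} W.~Balser, \emph{Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations}. Springer, 2000.

\bibitem{CS} P.~J. Cassidy and M.~F. Singer, ``Galois theory of parameterized differential equations and linear differential algebraic groups,'' in \emph{Differential Equations and Quantum Groups}. European Mathematical Society, 2007.

\bibitem{Chen} X.~Chen, ``Controllability issues of linear ensemble systems over multi-dimensional parameterization spaces,'' 2020. arXiv:2003.04529.

\bibitem{DS} G.~Dirr and M.~Sch\"onlein, ``Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems,'' \emph{J. Differential Equations}, vol.~283, 2021. arXiv:1810.09117.

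\bibitem{Dreyfus} T.~Dreyfus, ``A density theorem in parametrized differential Galois theory,'' \emph{Pacific J. Math.}, vol.~271, 2014.

\bibitem{JMU} M.~Jimbo, T.~Miwa, and K.~Ueno, ``Monodromy preserving deformation of linear ordinary differential equations with rational coefficients. I,'' \emph{Physica D}, vol.~2, pp.~306--352, 1981.

\bibitem{Li} J.-S. Li, ``Ensemble control of finite-dimensional time-varying linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~56, 2011. arXiv:0810.5116.

\bibitem{LK} J.-S. Li and N.~Khaneja, ``Control of inhomogeneous quantum ensembles,'' \emph{Phys. Rev. A}, vol.~73, 030302, 2006.

\bibitem{Lipshitz} L.~Lipshitz, ``The diagonal of a $D$-finite power series is $D$-finite,'' \emph{J. Algebra}, vol.~113, pp.~373--378, 1988.

\bibitem{SKK} M.~Sato, T.~Kawai, and M.~Kashiwara, ``Microfunctions and pseudo-differential equations,'' in \emph{Lecture Notes in Math.}, vol.~287. Springer, 1973.

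\bibitem{SH} M.~Sch\"onlein and U.~Helmke, ``Controllability of ensembles of linear dynamical systems,'' \emph{Math. Comput. Simulation}, vol.~125, 2016. arXiv:1504.06167.

\bibitem{Sibuya} Y.~Sibuya, ``Perturbation of linear ordinary differential equations at irregular singular points,'' \emph{Funkcial. Ekvac.}, vol.~11, pp.~235--246, 1968.

\end{thebibliography}

\end{document}
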